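\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mm}{\mathsf{m}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}

\title{Auditing Differential Privacy beyond Monotone Likelihood Ratios:\\ Sharp Rates That Depend on the Claim}
\author{Claude}
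\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Ma gave a black-box auditor for $f$-differential privacy whose type I error is controlled for all mechanisms, and which detects a violation of size $\gamma$ from about $\gamma^{-2}$ runs when the likelihood ratio is monotone. We allow the likelihood ratio to oscillate and determine what this costs. Each claim $f$ has a resolution $\sigma$ between $\gamma/2$ and $\sqrt\gamma$, set by its curvature. If the likelihood ratio has at most $k$ oscillations of size $\sigma$, our auditor needs
\[
O\Big(\frac1{\gamma^2}+\frac{k}{\gamma\,\sigma\log(ek)}\Big)
\]
runs, and its type I error is still controlled without assumptions. We prove a lower bound that matches up to a constant for a class of claims containing Gaussian DP and $(\varepsilon,\delta)$-DP with $0<\delta<1$. For Gaussian DP, the rate $\gamma^{-2}$ therefore survives when monotonicity is weakened to bounded variation, or is replaced by log-concavity of the two output densities. For $(\varepsilon,\delta)$-DP, the same weakening to bounded variation costs almost a full factor $1/\gamma$.
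\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} is a promise made about an algorithm, whereas what gets deployed is a program. Regulators and users often cannot read that program. They can only run it on two neighboring datasets and compare the outputs. One run may mean training a model, so the number of runs is the main cost of such a black-box audit.

Shi and Ma \cite{SM} formulated this task as a finite-sample hypothesis test. Their auditor rarely accuses a private mechanism, whatever its output distributions are. They proved that some assumption is needed to guarantee detection of a violation, and that a monotone likelihood ratio (MLR) suffices: a violation of size $\gamma$ is then detected with $\gamma^{-2}$ runs, up to a logarithm. They asked which other assumptions allow both errors to be controlled. The question matters because the scores used in real audits need not have a monotone likelihood ratio \cite{Kos}.

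The best answer we know of is due to Shi, Wang and Ma \cite{SWM}. If the optimal rejection regions are unions of $k$ intervals, their test succeeds with $n\gtrsim k\gamma^{-2}\log n$ runs. This paper finds the optimal number of runs in that model and in larger ones. The answer depends on the shape of the claim being audited, even in the exponent of $\gamma$.

\paragraph{Main contributions.}
\begin{itemize}
\item We attach to each claim $f$ a resolution $\sigma_f(\gamma)$, and show that oscillations of the likelihood ratio below this size are irrelevant to the audit. The resolution has order $\gamma$ for $(\varepsilon,\delta)$-DP and order $\sqrt\gamma$ for Gaussian DP.

\item We construct an auditor that uses $O\big(\gamma^{-2}+k/(\gamma\sigma_f(\gamma)\log(ek))\big)$ runs, where $k$ bounds the number of larger oscillations. Its type I error is controlled for all pairs of distributions (Theorems \ref{thm:I} and \ref{thm:II}).

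\item We prove that this is optimal, logarithm included, for every claim that satisfies a regularity condition (Theorems \ref{thm:lower} and \ref{thm:main}). For Gaussian DP and $k$ intervals, the cost drops from $k\gamma^{-2}\log n$ to $\gamma^{-2}+k\gamma^{-3/2}/\log k$.

\item For Gaussian DP we obtain the MLR rate $\gamma^{-2}$ under bounded variation, a model whose rejection regions have infinite VC dimension, and also for all log-concave pairs (Corollary \ref{cor:gdp}).
\end{itemize}

\subsection{Related work}

The closest work is \cite{SWM}. It shows that when the optimal rejection regions are assumed to lie in a given class of sets, testing is possible exactly if that class has finite VC dimension. It also removes the logarithm from the MLR guarantee of \cite{SM}, proves local lower bounds in the MLR model, and treats log-concave pairs by approximation with unions of intervals. Its test estimates the probabilities of all sets in the class simultaneously. For $k$ intervals this has an error of order $\sqrt{k/n}$, which our auditor avoids. Near the endpoints of the trade-off curve the bounds of \cite{SWM} adapt to the small variance, and ours do not. Other auditors for $f$-DP use density estimation \cite{Askin}, sequential testing \cite{KDWZ}, or sample splitting \cite{Kos}.

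On a known alphabet of size $k$, distances can be estimated with a factor $\log k$ fewer samples than the plug-in method needs \cite{VV,JHW}. Liu and Oh \cite{LO} proved this for the privacy parameter $\delta$. The idea of imitating a larger sample comes from the same literature \cite{OSW,HOSW}. These methods correct a sum over symbols one term at a time, while in our problem the intervals are unknown. For the particular claim $f(x)=1-x$, auditing is closeness testing, which for unions of intervals needs even fewer samples \cite{DKN}.

We borrow several tools. Our statistic is the upward truncated variation of a path; see \cite{GL} for this functional and its relation to reflection. We resample with exponential weights, as in the Bayesian bootstrap \cite{Rubin}, and extrapolate from noisier copies of the data, as in \cite{CS}. The analysis uses the exponential-weight method of Davies \cite{Davies}. Faster rates under a margin condition go back to \cite{MT}; here no margin condition is assumed, since one can be deduced from the claim. The lower bound uses two priors with matching moments, following \cite{LNS,WY}.

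\section{Background and Problem Formulation}

\subsection{\texorpdfstring{$f$}{f}-Differential Privacy}

Let $P$ and $Q$ be distributions on $\R$. Their trade-off function is
\[
T(P,Q)(x)=\inf\{1-\E_Q\phi:\ 0\le\phi\le1,\ \E_P\phi\le x\}.
\]
Trade-off functions are exactly the convex, continuous, non-increasing $f:[0,1]\to[0,1]$ with $f(x)\le 1-x$ \cite{DRS}. We extend them by zero to $[1,\infty)$.

\begin{definition}[\cite{DRS,SM}]
A mechanism $\mathcal A$ is point $f$-DP at the neighboring datasets $(D,D')$ if $T(\mathcal A(D),\mathcal A(D'))\ge f$. It is $f$-DP if this holds for all neighboring datasets.
\end{definition}

We work with a dual description. Put $\Lambda=P+Q$ and $\eta=dQ/d\Lambda$. Thus $\eta$ is the likelihood ratio mapped monotonically to $[0,1]$. Let $\nu$ be the image of $\Lambda$ under $\eta$, a measure of mass $2$ on $[0,1]$, and define
\[
H(w)=\int(\eta-w)_+\,d\Lambda=\int (x-w)_+\,d\nu(x),\qquad w\in\R .
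\]
Outside $(0,1)$ this function is the same for all pairs. For $w\in[0,1]$ it is a rescaled hockey-stick divergence:
\begin{equation}\label{eq:dual}
H(w)=\sup_A\{(1-w)Q(A)-wP(A)\}=\max_{x\ge0}\{(1-w)(1-T(P,Q)(x))-wx\}.
\end{equation}
Hence $H$ and $\nu=H''$ depend only on $T(P,Q)$. We write $H_f$ and $\nu_f$ when $T(P,Q)=f$.

\subsection{Black-Box Auditing of Point Differential Privacy}

An auditor $\pi$ sees $n$ independent draws from each of $P=\mathcal A(D)$ and $Q=\mathcal A(D')$. It may randomize, and it accepts or rejects the claim $f$. For a model $\cM$, that is, a set of pairs, let
\[
\mathrm{Error}_I(\pi,f)=\sup_{T(P,Q)\ge f}\PP(\text{reject}),\qquad
\mathrm{Error}_{II}(\pi,g,\cM)=\sup_{(P,Q)\in\cM,\ T(P,Q)\ngeq g}\PP(\text{accept}).
\]
The first supremum is over all pairs on $\R$. We measure the size of a violation by shifting the claim diagonally:
\[
f_\gamma(x)=\big(f(x+\gamma)-\gamma\big)_+ .
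\]

\begin{definition}[Sample complexity]
$n^*(f,\gamma,\cM)$ is the least $n$ for which some auditor has $\mathrm{Error}_I(\pi,f)\le1/8$ and $\mathrm{Error}_{II}(\pi,f_\gamma,\cM)\le1/8$.
\end{definition}

\subsection{The Resolution of a Claim}

The second difference of $H$ measures how much mass has $\eta$ close to $w$:
\begin{equation}\label{eq:second}
\Delta_rH(w):=H(w+r)+H(w-r)-2H(w)=\int(r-|x-w|)_+\,d\nu(x).
\end{equation}

\begin{definition}[Resolution]
Let $\omega_f(r)=\sup_{w\in\R}\Delta_rH_f(w)$. The resolution $\sigma_f(\gamma)$ is the solution $\sigma$ of $\omega_f(\sigma)=\gamma$.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $0<\gamma\le1/4$.
\begin{enumerate}
\item[(a)] If $T(P,Q)\ge f$ then $H\le H_f$. Moreover, $T(P,Q)\ngeq f_\gamma$ if and only if $\sup(H-H_f)>\gamma$.
\item[(b)] The resolution is well defined, and $\gamma/2\le\sigma_f(\gamma)\le\sqrt\gamma$. Also $\omega_f(2r)\le4\omega_f(r)$, and $\sigma_f(\gamma/C)\ge\sigma_f(\gamma)/C$ for $C\ge1$.
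\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix \ref{app:rest}.

\begin{example}\label{ex:claims}
For $(\varepsilon,\delta)$-DP, $\nu_f$ puts mass $\delta$ at each of $0$ and $1$, and mass $1-\delta$ at each of $1/(1+e^{\pm\varepsilon})$. So $\omega_f(r)\asymp r$ and $\sigma_f(\gamma)\asymp\gamma$. For Gaussian DP, $f=T(\mathcal N(0,1),\mathcal N(\mu,1))$ with $\mu>0$, the measure $\nu_f$ is a sum of two logit-normal laws and has a bounded density. So $\omega_f(r)\asymp r^2$ for small $r$, and $\sigma_f(\gamma)\asymp\sqrt\gamma$.
\end{example}

\section{An Extrapolation-Based DP Auditing Mechanism}

For a finite signed measure $X$ on the line and a penalty $c>0$, let
\[
F_c(X)=\sup_A\{X(A)-c|A|\},
\]
where $A$ ranges over finite unions of intervals $(s,s']$, and $|A|$ is the number of intervals. If $X$ consists of atoms with weights $\xi_1,\xi_2,\dots$ from left to right, then
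\begin{equation}\label{eq:rec}
F_c(X)=\sum_i(Z_{i-1}+\xi_i-c)_+,\qquad Z_0=0,\quad Z_i=\min\{c,(Z_{i-1}+\xi_i)_+\}.
\end{equation}
This follows by induction: $Z_i$ is the amount by which the optimum over the first $i$ atoms increases when a last interval ending at atom $i$ is free of charge.

Given a block of $m$ outputs from each distribution, a rate $t>0$ and a level $w\in(0,1)$, resample as follows. Draw independent $N_Q\sim\Poi(t(1-w))$ and $N_P\sim\Poi(tw)$. Select $\min(N_Q,m)$ of the $Q$-outputs and $\min(N_P,m)$ of the $P$-outputs, uniformly without replacement. Give them independent exponential weights of mean $1/t$, with sign $+$ for $Q$ and $-$ for $P$. Let $U(t,w)$ be the expectation, given the block, of $F_c$ of the resulting signed measure.

We combine several rates. For integers $L\ge1$ and $M\ge3$, put
\begin{equation}\label{eq:weights}
\cB(\zeta)=\prod_{j=2L}^{ML}\frac{\zeta-j}{\zeta+j},\qquad
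\lambda_j\propto\frac1{(1+j)^9(j-1)\cB'(j)},\qquad \sum_{j=2L}^{ML}\lambda_j=1 .
\end{equation}
The integer $M$ is a universal constant, fixed in Appendix \ref{app:main}.

\begin{algorithm}[t]
\caption{Bootstrap extrapolation auditor}\label{alg}
\begin{enumerate}
\item \textbf{Input:} claim $f$, level $\alpha\in(0,1/8]$, tolerance $\gamma\in(0,1/4]$, integer $k\ge1$, and $n$ outputs from each of $P$ and $Q$.
\item \textbf{Initialize:} $B=\lceil4\log(1/\alpha)\rceil$, $m=\lfloor n/(2B)\rfloor$, $c=\gamma/k$, $L=\lceil\log(ek)/(36M)\rceil$, and $t_j=mL/(1+j)$ for $2L\le j\le ML$.
\item \textbf{Grid:} set $w_0=0$ and $w_{i+1}=\sup\{w>w_i:(w-w_i)\,\nu_f((w_i,w))\le\gamma\}\le\infty$, stopping once a value is at least $1$. The grid consists of the $w_i$ that lie in $(0,1)$.
\item \textbf{Sort} the outputs, breaking ties at random. Split them, in order of arrival, into $B$ pairs of blocks, each block having $m$ outputs from each distribution.
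\item \textbf{Compute} $\widehat H(w_i)=\sum_j\lambda_jU(t_j,w_i)$ for every block and grid point. A pair of blocks raises an alarm if, at some grid point, both of its blocks have $\widehat H(w_i)>H_f(w_i)+3\gamma$.
\item \textbf{Reject} if at least $B/2$ pairs raise an alarm. Otherwise \textbf{accept}.
\end{enumerate}
\end{algorithm}

Algorithm \ref{alg} rests on three observations.
\begin{enumerate}
\item \emph{The claim supplies a margin condition.} Noise inflates $U(t,w)$ mainly where $\eta$ is close to $w$. If $H\le H_f$ and the two nearly touch at $w$, then $H$ cannot be much more curved than $H_f$ there. By \eqref{eq:second}, little mass then has $\eta$ close to $w$. Under the alternative, the same holds at the maximizer of $H-H_f$.
\item \emph{The mean can be extrapolated.} Because the weights are exponential, the mean of $U(t,w)$ is, up to a negligible error, a holomorphic function of $t$ that can be controlled on the whole half-plane $\re t>0$. Its value at a rate of order $m\log k$ can therefore be recovered from rates below $m$.
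\item \emph{Extrapolation adds little variance.} The weights $\lambda_j$ are large. However, the leading fluctuation of $U(t,w)$ is the same at all rates, so only a small remainder is magnified.
\end{enumerate}

Both guarantees below hold when
\begin{equation}\label{eq:n}
n\ \ge\ C_0\log\frac1\alpha\,\Big(\frac1{\gamma^2}+\frac{k}{\gamma\,\sigma_f(\gamma)\log(ek)}\Big),
\end{equation}
where $C_0$ is a universal constant.

\begin{theorem}\label{thm:I}
For every claim $f$, if \eqref{eq:n} holds then Algorithm \ref{alg} has $\mathrm{Error}_I(\pi,f)\le\alpha$.
\end{theorem}

\noindent The proof is in Appendix \ref{app:main}. Nothing is assumed about $P$ and $Q$, so a wrong guess of $k$ does not affect validity.

\subsection{Small Type II Error under Bounded Oscillation}

Power requires an assumption \cite[Theorem 2]{SM}. Ours asks that $k$ intervals describe each level set of $\eta$, apart from points where $\eta$ is close to the level and a further small error.

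\begin{assumption}[The model $\mathcal P(k,\sigma,\gamma)$]\label{ass}
For every $w\in(0,1)$ there is a union $A$ of at most $k$ intervals, of any type, such that
\[
\int_{A\triangle\{\eta>w\}}|\eta-w|\,\mathbf 1\{|\eta-w|>\sigma\}\,d\Lambda\le\gamma .
\]
\end{assumption}

\begin{theorem}\label{thm:II}
For every claim $f$, if \eqref{eq:n} holds then Algorithm \ref{alg} has
\[
\mathrm{Error}_{II}\big(\pi,f_{20\gamma},\mathcal P(k,\sigma_f(\gamma),\gamma)\big)\le\alpha .
\]
\end{theorem}

\noindent The proof is in Appendix \ref{app:main}.

A convenient way to verify Assumption \ref{ass} is to count oscillations. Let $N(r)$ be the least $k\ge1$ such that, for every $w$, some union $A$ of at most $k$ intervals satisfies $\{\eta>w+r\}\subseteq A\subseteq\{\eta\ge w-r\}$ up to $\Lambda$-null sets. A pair with $N(\sigma)\le k$ lies in $\mathcal P(k,\sigma,0)$. For $p\ge0$ and $V\ge1$, define
\[
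\cM(p,V)=\{(P,Q):\ N(r)\le Vr^{-p}\text{ for all }0<r\le1\}.
\]

\begin{remark}\label{rem:models}
MLR pairs lie in $\cM(0,1)$. Pairs whose sets $\{\eta>w\}$ are unions of $k$ intervals lie in $\cM(0,k)$. If $\eta$ has total variation at most $V$, it passes between $\{\eta>w+r\}$ and $\{\eta<w-r\}$ at most $V/(2r)$ times, so the pair lies in $\cM(1,1+V)$. For any $V>0$, the level sets of such functions $\eta$ form a class of infinite VC dimension.
\end{remark}

\begin{remark}
With $k=1$, Lemma \ref{lem:basic}(b) turns \eqref{eq:n} into $n\gtrsim\gamma^{-2}\log(1/\alpha)$. If $f$ is $L_0$-Lipschitz and $f-g\ge\gamma_0$ on $[0,r]$, then $g\mathbf 1_{[0,r]}\le f_{\gamma_0/(L_0+1)}$. So the case $k=1$ recovers the rate of \cite[Theorem 3]{SM}, with a different constant and without the logarithm.
\end{remark}

\subsection{Auditing with Fewer Runs is Impossible}

The lower bound needs the largest curvature of $H_f$ to occur, up to a constant, away from the most extreme likelihood ratios that $f$ permits.

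\begin{definition}[Regular claim]
Let $[w_-,w_+]$ be the convex hull of the support of $\nu_f$. The claim $f$ is regular if there are a compact interval $\mathcal J\subset(w_-,w_+)$ and $c_f>0$ such that $\max_{w\in\mathcal J}\Delta_rH_f(w)\ge c_f\,\omega_f(r)$ for all small $r$.
\end{definition}

A claim is regular if $\nu_f$ has an atom in $(w_-,w_+)$, since $\omega_f(r)\le2r$. It is also regular if $\nu_f$ has a bounded density: then $\omega_f(r)=O(r^2)$, and the average of \eqref{eq:second} over an interval $\mathcal J$ of positive mass has order $r^2$. By Example \ref{ex:claims}, Gaussian DP and $(\varepsilon,\delta)$-DP with $0<\delta<1$ are regular.

\begin{theorem}\label{thm:lower}
Let $f$ be regular and $p\ge0$. There are $\kappa,\gamma_*>0$, depending only on $f$ and $p$, such that for all $V\ge4$ and $\gamma\le\gamma_*$, with $\sigma=\sigma_f(\gamma)$ and $k=V\sigma^{-p}$,
\[
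n^*(f,\gamma,\cM(p,V))\ge\kappa\Big(\frac1{\gamma^2}+\frac{k}{\gamma\,\sigma\log(ek)}\Big).
\]
This remains true if the type I error is controlled only on $\cM(p,V)$.
\end{theorem}

\noindent The proof is in Appendix \ref{app:lower}. By the last sentence of the theorem, validity outside the model costs only a constant factor.

\section{The Sample Complexity of Common Privacy Claims}

The preceding bounds match, and together they give our main result.

\begin{theorem}\label{thm:main}
Let $f$ be regular and $p\ge0$. For all $V\ge4$ and $\gamma\le\gamma_*$,
\[
n^*(f,\gamma,\cM(p,V))\ \asymp\ \frac1{\gamma^2}+\frac{k}{\gamma\,\sigma\log(ek)},\qquad \sigma=\sigma_f(\gamma),\quad k=V\sigma^{-p},
\]
with constants depending only on $f$ and $p$. The upper bound holds for every claim and every $\gamma\le1/4$, with a constant depending only on $p$.
\end{theorem}

For the two claims of Example \ref{ex:claims}, the order of $n^*$ is as follows.
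\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\hline
Model & $(\varepsilon,\delta)$-DP, $0<\delta<1$ & Gaussian DP\\
\hline
$\cM(0,k)$ & $\dfrac{k}{\gamma^2\log k}$ & $\dfrac1{\gamma^2}+\dfrac{k}{\gamma^{3/2}\log k}$\\
$\cM(1,V)$ & $\dfrac{V}{\gamma^3\log(V/\gamma)}$ & $\dfrac1{\gamma^2}+\dfrac{V}{\gamma^2\log(V/\gamma)}$\\
$\cM(p,V)$, $p>0$ & $\dfrac{V}{\gamma^{2+p}\log(V/\gamma)}$ & $\dfrac1{\gamma^2}+\dfrac{V}{\gamma^{(3+p)/2}\log(V/\gamma)}$\\[6pt]
\hline
\end{tabular}
\end{center}
The second row also holds for the model in which $\eta$ has total variation at most $V$; see Remark \ref{rem:models} and Appendix \ref{app:lower}. For fixed $V$, the rate $\gamma^{-2}$ is attainable for Gaussian DP exactly when $p\le1$, and for $(\varepsilon,\delta)$-DP exactly when $p=0$.

\begin{corollary}\label{cor:gdp}
Let $f$ be a Gaussian DP claim, or any claim for which $\nu_f$ has a bounded density, and let $\gamma\le1/4$ and $\alpha\le1/8$. There is an auditor with type I error at most $\alpha$ over all pairs, and type II error at most $\alpha$ relative to $f_\gamma$, that uses
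\begin{enumerate}
\item[(a)] $O_f\big(\gamma^{-2}(1+V/\log(V/\gamma))\log(1/\alpha)\big)$ runs, if $\eta$ has total variation at most $V$, where $V\ge1$;
\item[(b)] $O_f\big(\gamma^{-2}\log(1/\alpha)\big)$ runs, if $P$ and $Q$ have log-concave densities.
\end{enumerate}
\end{corollary}

\noindent Both results are proved in Appendix \ref{app:rest}. In (a), the dependence on $V$ disappears once $\gamma\le e^{-V}$.

\section{Conclusions and discussions}

We have determined the number of runs needed to audit a regular claim when the likelihood ratio oscillates. It is governed by the resolution of the claim and by the number of oscillations at that resolution. In particular, a smooth claim such as Gaussian DP can be audited at the MLR rate under assumptions much weaker than MLR.

Three questions remain. First, our upper bound covers pure $\varepsilon$-DP and the Laplace claim, but our lower bound does not, because their curvature is concentrated at $w_\pm$. Second, the lower bound is for constant error probabilities, and we have not optimized the dependence of the second term of \eqref{eq:n} on $\alpha$. Third, the auditor is designed to establish rates. Its universal constants are large, and although one resample takes linear time by \eqref{eq:rec}, the theorems concern the exact average $U(t,w)$. A practical version would be valuable.

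\appendix

\section{Proof of Theorem \ref{thm:I} and Theorem \ref{thm:II}}\label{app:main}

In Appendices \ref{app:main}--\ref{app:extra}, $K\ge1$ is a universal constant that may change from line to line.

\subsection{A reduction and three lemmas}

Replace each output $x$ by $\Lambda((-\infty,x))+U\Lambda(\{x\})$, with $U$ an independent uniform variable. This reproduces the order with random tie-breaking, which is all that the algorithm uses. The new $\Lambda$ is Lebesgue measure on $(0,2]$, and the new $\eta$ is the old one composed with the quantile function of $\Lambda$. That function is monotone, so $\nu$, $H$ and Assumption \ref{ass} are preserved. We assume this form from now on.

Fix $w\in(0,1)$ and put
\[
a=(1-w)\eta,\qquad b=w(1-\eta),\qquad \theta=a-b=\eta-w .
\]
Then $a+b\le1$. Let $\Theta$ be the signed measure with density $\theta$, let $A_w=\{\theta>0\}$, and write $H=H(w)=\Theta(A_w)$. Let $X_t$ be the random measure with positive atoms at Poisson intensity $ta$ and negative atoms at intensity $tb$, the sizes being independent exponentials of mean $1/t$. Define
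\[
u(t)=\E F_c(X_t),\quad G_t=F_c(X_t)-X_t(A_w),\quad \cE=H-F_c(\Theta)\ge0,\quad
S(\rho)=\int\rho\min\{1,\rho^2/\theta^2\}\,d\Lambda .
\]
For $x\ge1$ we have $xS(\rho)\le S(x\rho)\le x^3S(\rho)$.

\begin{lemma}[Real rates]\label{lem:real}
For all $t,r>0$,
\[
H-\cE\le u(t)\le H-\frac\cE2+KS\Big(\frac1{ct}\Big),\qquad
\Var G_t\le\frac Kt\Big(\Lambda\{|\theta|\le r/2\}+\frac{\cE+S(1/(ct))}{r}\Big).
\]
\end{lemma}

\begin{lemma}[Complex rates]\label{lem:complex}
The function $u$ extends holomorphically to $\re t>0$, where
\[
\re u(t)\ge H-K\Big(\cE+c+S\Big(\frac1{c\re t}\Big)\Big).
\]
\end{lemma}

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $t_*>0$. Let $g$ be holomorphic on $\re t>0$, with $g(t_*)\in[-1,1]$ and $\re g(t)\ge-\max\{1,(t_*/\re t)^3\}$. If $M$ exceeds a universal constant, then for every $L\ge1$ the weights \eqref{eq:weights} are well defined, and
\[
\Big|\sum_j\lambda_j\,g\Big(\frac{2t_*}{1+j}\Big)-g(t_*)\Big|\le\frac K{M^2},\qquad \|\lambda\|_1\le Ke^{4ML}.
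\]
\end{lemma}

These are proved in Appendices \ref{app:real}--\ref{app:extra}. Their constants do not depend on $M$.

Take $t_*=mL/2$, so that $t_j=2t_*/(1+j)\in[m/(M+1),m/2]$. Put $\rho=1/(ct_*)$ and $\bar u=\sum_j\lambda_ju(t_j)$. By Lemmas \ref{lem:real} and \ref{lem:complex}, Lemma \ref{lem:extra} applies to $g=(u-H)/(K(\cE+c+S(\rho)))$. We can therefore fix a universal $M$ for which $|\bar u-u(t_*)|\le(\cE+c+S(\rho))/4$. Since $c\le\gamma$,
\begin{equation}\label{eq:bias}
H-\tfrac54\cE-\gamma-S(\rho)\ \le\ \bar u\ \le\ H-\tfrac14\cE+\gamma+KS(\rho).
\end{equation}
The choice of $L$ gives $L^3\|\lambda\|_1^2\le Ke^{9ML}\le Kk^{1/4}$. Write $\sigma=\sigma_f(\gamma)$. By taking $C_0$ large in \eqref{eq:n}, we can make each of
\begin{equation}\label{eq:small}
\frac1{m\gamma^2},\qquad \frac\rho\sigma=\frac{2k}{m\gamma\sigma L},\qquad\frac{\sqrt k}{m\gamma\sigma}
\end{equation}
smaller than any prescribed universal constant.

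\subsection{Decomposing the statistic}

Complete each resample by adding $(N_Q-m)_+$ fresh weighted draws from $Q$ and $(N_P-m)_+$ from $P$. The completed measure has the law of $X_t$. A Poisson variable $N$ with mean at most $m/2$ satisfies $\E(N-m)_+\le\E N\cdot\PP(N\ge m)\le2\E N/m$ by Chebyshev's inequality. So the added atoms have expected total weight at most $2/m$. Adding an atom changes $F_c$ by at most its size. With $P_m,Q_m$ the empirical measures of the block, we obtain
\[
\big|U(t_j,w)-\E[G_{t_j}\mid\text{block}]-(1-w)Q_m(A_w)+wP_m(A_w)\big|\le4/m .
\]
Since $\sum_j\lambda_j=1$ and $\E G_t=u(t)-H$,
\begin{equation}\label{eq:decomp}
\widehat H(w)=\bar u+\mathcal R(w)+\mathcal D(w),\qquad
\mathcal R(w)=\sum_j\lambda_j\big(\E[G_{t_j}\mid\text{block}]-\E G_{t_j}\big),
\end{equation}
where $|\mathcal D(w)|\le\max\{|(Q_m-Q)(A_w)|,|(P_m-P)(A_w)|\}+4\|\lambda\|_1/m$.

The sets $A_w$ are the upper level sets of the single function $\eta$. By the DKW inequality \cite{Massart}, each of the two deviations exceeds $\gamma/2$ for some $w$ with probability at most $2e^{-m\gamma^2/2}$. Hence, by \eqref{eq:small},
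\begin{equation}\label{eq:dkw}
\PP\big(\sup_w|\mathcal D(w)|>\gamma\big)\le0.01 .
\end{equation}

\subsection{The grid and the margin condition}

Grid points are at least $\gamma/2$ apart. On each cell $[w_i,\min(w_{i+1},1)]$, the length times the $\nu_f$-mass of the interior is at most $\gamma$, so the chord of $H_f$ exceeds $H_f$ by at most $\gamma$. The convex function $H$ lies below its chords and equals $H_f$ outside $(0,1)$. Therefore
\begin{equation}\label{eq:grid}
\sup(H-H_f)\le\gamma+\max\big\{0,\max_i(H-H_f)(w_i)\big\}.
\end{equation}

For a grid point $w_i$, let $\pi_i=\nu_f([w_{i-1},w_{i+1}])$ and $r_i=\max\{\sigma,\gamma/\pi_i\}$. Whenever $w_{j+1}$ is finite, the definition of the grid gives $(w_{j+1}-w_j)\nu_f((w_j,w_{j+1}])\ge\gamma$. So $\gamma/\pi_i$ is at most both gaps adjacent to $w_i$. By \eqref{eq:second}, the definition of $\sigma$, and $\sum_i\pi_i\le6$,
\begin{equation}\label{eq:ri}
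\Delta_{r_i}H_f(w_i)\le\gamma,\qquad r_i\ge\sigma,\qquad\sum_i1/r_i\le6/\gamma .
\end{equation}

Suppose now that $w=w_i$, and that for some $\varkappa\ge0$,
\begin{equation}\label{eq:slack}
\Delta_rH(w)\le\Delta_rH_f(w)+2\varkappa\qquad\text{for all }r>0 .
\end{equation}
By \eqref{eq:second}, $\Lambda\{|\theta|\le r/2\}\le(2/r)(\Delta_rH_f(w)+2\varkappa)$. Taking $r=2^{j+1}\sigma$ and using Lemma \ref{lem:basic}(b),
\begin{equation}\label{eq:margin}
\sigma\,\Lambda\{|\theta|\le2^j\sigma\}\le2^{-j}(4^{j+1}\gamma+2\varkappa),\qquad j\ge0 .
\end{equation}
It follows that $S(\sigma)\le\sum_{j\ge0}4^{1-j}\sigma\Lambda\{|\theta|\le2^j\sigma\}\le32(\gamma+\varkappa)$. Since $S(\rho)\le(\rho/\sigma)S(\sigma)$, \eqref{eq:small} lets us assume, for the constant $K$ in \eqref{eq:bias}, that
\begin{equation}\label{eq:S}
KS(\rho)\le(\gamma+\varkappa)/2 .
\end{equation}
Also $S(1/(ct_j))\le KL^3S(\rho)$. Apply Lemma \ref{lem:real} with $r=r_i$. Conditioning does not increase variance, so the triangle inequality in $L^2$ gives
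\begin{equation}\label{eq:var}
\E\,\mathcal R(w_i)^2\le\frac{Kk^{1/4}(\gamma+\varkappa+\cE)}{m\,r_i}.
\end{equation}

\subsection{The two errors}

\emph{Type I error.} Suppose $T(P,Q)\ge f$, so that $H\le H_f$. At each grid point, \eqref{eq:slack} holds with $\varkappa=H_f(w_i)-H(w_i)$. By \eqref{eq:bias} and \eqref{eq:S},
\[
\bar u\le H_f(w_i)+\tfrac32\gamma-\tfrac12\varkappa-\tfrac14\cE .
\]
If $|\mathcal D(w_i)|\le\gamma$, a block can exceed the threshold at $w_i$ only if $\mathcal R(w_i)>(\gamma+\varkappa+\cE)/4$. By \eqref{eq:var}, this has probability at most $Kk^{1/4}/(m\gamma r_i)$. The two blocks of a pair are independent. By \eqref{eq:dkw}, \eqref{eq:ri} and \eqref{eq:small}, the pair raises an alarm with probability at most
\[
0.02+\sum_i\frac{K\sqrt k}{(m\gamma r_i)^2}\le0.02+\frac{K\sqrt k}{m\gamma\sigma}\cdot\frac6{m\gamma^2}\le\frac18 .
\]

\emph{Type II error.} Suppose $T(P,Q)\ngeq f_{20\gamma}$. By Lemma \ref{lem:basic}(a) and \eqref{eq:grid}, the largest value $v$ of $H-H_f$ on the grid exceeds $19\gamma$, and $H\le H_f+v+\gamma$ everywhere. At a maximizing grid point $w_i$, \eqref{eq:slack} therefore holds with $\varkappa=\gamma$. Using the set $A$ of Assumption \ref{ass}, and then \eqref{eq:margin},
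\[
\cE\le ck+\gamma+\sigma\Lambda\{|\theta|\le\sigma\}\le8\gamma .
\]
So $\bar u\ge H(w_i)-12\gamma>H_f(w_i)+7\gamma$ by \eqref{eq:bias} and \eqref{eq:S}. By \eqref{eq:var} and \eqref{eq:small}, $\PP(|\mathcal R(w_i)|>\gamma)\le0.01$. Together with \eqref{eq:decomp} and \eqref{eq:dkw}, this shows that a pair raises an alarm with probability at least $7/8$.

In both cases, Hoeffding's inequality bounds the probability that the vote is wrong by $e^{-2B(3/8)^2}\le\alpha$. \qed

\section{Proof of Lemma \ref{lem:real}}\label{app:real}

Dividing positions and weights by $c$ turns the rate $t$ into $ct$ and the penalty into $1$. It divides $H$, $u$, $G_t$, $\cE$, $S$ and $\Lambda$ by $c$. So here and in Appendix \ref{app:complex} we take $c=1$, on an interval $(0,s_*]$, with $a,b\ge0$ and $a+b\le1$.

\paragraph{An auxiliary bound.}
Let $X$ be obtained from $X_t$ by multiplying each atom by a factor in $[0,2]$ that depends only on its position and sign, and adding a deterministic measure with bounded density. Suppose that $\E X$ has a density $\tilde\theta$ with $|\theta|/2\le|\tilde\theta|\le1$. We claim that
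\begin{equation}\label{eq:aux}
\E F_{1/2}(X)\le\int\tilde\theta_++KS(1/t).
\end{equation}

Let $\Gamma$ be the convex $C^2$ function with $\Gamma=0$ on $(-\infty,0]$, $\Gamma'=1$ on $[\frac12,\infty)$, and $\Gamma''(z)$ proportional to $z^2(\frac12-z)^2$ in between. For $z\in[0,\frac12]$ and $d=\min(z,\frac12-z)$,
\[
\min\{\Gamma'(z),1-\Gamma'(z)\}\ge d^3/K,\qquad
\Gamma(z+y)-\Gamma(z)\le\Gamma'(z)y+Ky^2\min\{1,d^2+y^2\}.
\]
Split $(0,s_*]$ into dyadic cells of length $h$, and let $\xi_i$ be the $X$-mass of cell $i$. In \eqref{eq:rec} with penalty $\frac12$ we have $(Z_{i-1}+\xi_i-\frac12)_++\Gamma(Z_i)=\Gamma(Z_{i-1}+\xi_i)$. So the optimum over unions of cells is at most $\sum_i[\Gamma(Z_{i-1}+\xi_i)-\Gamma(Z_{i-1})]$.

The $\xi_i$ are independent. With $\bar\theta_i$ the average of $\tilde\theta$ on cell $i$, and $t$ fixed,
\[
\E\xi_i=h\bar\theta_i,\qquad \E\xi_i^2\le Kh/t+O(h^2),\qquad \E\xi_i^4\le Kh/t^3+O(h^2).
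\]
Given $Z_{i-1}=z$, the mean of the $i$th term is thus at most $O(h^2)$ plus $h$ times
\[
(\bar\theta_i)_+-\frac{d^3|\bar\theta_i|}K+K\min\Big\{\frac1t,\frac{d^2}t+\frac1{t^3}\Big\}
\le(\bar\theta_i)_++\frac{K'}t\min\{1,(t\bar\theta_i)^{-2}\},
\]
where we maximized over $d$ and used $|\bar\theta_i|\le1$. As $h\to0$, the optimum over unions of cells increases to $F_{1/2}(X)$, and the cell averages converge to $\tilde\theta$ almost everywhere. Monotone and dominated convergence give \eqref{eq:aux}.

\paragraph{The mean.}
Jensen's inequality gives $u(t)\ge F_1(\Theta)=H-\cE$. For the upper bound, note that $F_1(X_t)\le\frac12F_1(\Theta)+F_{1/2}(X_t-\Theta/2)$, and apply \eqref{eq:aux} with $\tilde\theta=\theta/2$.

\paragraph{The variance.}
We use two standard facts about a Poisson process $\Pi$ with intensity $\mu$ \cite{LP}. The Poincar\'e inequality states that $\Var G(\Pi)\le\int\E(G(\Pi+\delta_x)-G(\Pi))^2d\mu(x)$ for square-integrable $G$. The Mecke formula states that $\int\E\,h(x,\Pi+\delta_x)\,d\mu(x)=\E\sum_{x\in\Pi}h(x,\Pi)$ for $h\ge0$.

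Let $\widehat A$ denote a measurable choice of maximizer in $F_1$. Add to $X_t$ an atom at $s$, with a given sign and size $y$. Let $\iota(y)\in\{0,1\}$ indicate whether $s\in\widehat A\triangle A_w$ for the enlarged measure. The resulting change $DG(y)$ of $G_t$ is piecewise linear in $y$, and its slope has absolute value $\iota(y)$ for almost every $y$. Hence $DG(y)^2\le(\int_0^y\iota)^2\le2\int_0^yv\,\iota(v)\,dv$, and
\[
\int_0^\infty DG(y)^2\,te^{-ty}\,dy\le\frac2t\int_0^\infty y\,\iota(y)\,te^{-ty}\,dy .
\]
The two facts now give $\Var G_t\le\frac2t\,\E\,|X_t|(\widehat A\triangle A_w)$, where $|X_t|$ is the total variation measure.

Let $W=\{|\theta|>r/2\}$. The complement of $W$ contributes at most $\Lambda\{|\theta|\le r/2\}$ to the last expectation. If $W$ is nonempty then $r<2$, and \eqref{eq:aux} applies to
\[
X=X_t-\tfrac r4\operatorname{sign}(\theta)\mathbf 1_W|X_t| .
\]
Its mean density has the sign of $\theta$, so $\int\tilde\theta_+=\E X(A_w)$. Evaluating $X$ on $\widehat A$ gives
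\[
F_{1/2}(X)-X(A_w)\ge G_t+\tfrac r4|X_t|\big((\widehat A\triangle A_w)\cap W\big).
\]
Since $\E G_t\ge-\cE$, the set $W$ contributes at most $(4/r)(\cE+KS(1/t))$. \qed

\section{Proof of Lemma \ref{lem:complex}}\label{app:complex}

We keep $c=1$ and write $\tau=\re t$. The norm $\|\cdot\|$ is that of $L^2(0,1)$. For an interval $I=[s_0,s_1]$, $[h]_I$ means $h(s_1)-h(s_0)$.

\paragraph{Step 1: an evolution equation.}
Run \eqref{eq:rec} along $X_t$, let $Z_s$ be its state at position $s$, and let $\psi_s(y)=\PP(Z_s>y)$. We always extend $\psi_s$ by $1$ for $y<0$ and by $0$ for $y>1$. Define
\[
R_\pm h(y)=\int_0^\infty te^{-tv}h(y\mp v)\,dv,\qquad \phi=R_+\psi_s,\qquad\chi=R_-\psi_s .
\]
With primes denoting derivatives in $y$, we have $\psi_s=\phi+\phi'/t=\chi-\chi'/t$, $\phi(0)=1$ and $\chi(1)=0$. The forward equation of $Z$ is
\begin{equation}\label{eq:pde}
\partial_s\psi=ta(\phi-\psi)+tb(\chi-\psi)=-a\phi'+b\chi'\quad\text{on }(0,1),\qquad\psi_0=0 .
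\end{equation}
By the memoryless property, a positive atom at $s$ adds on average $\phi(1)/t$ to the sum in \eqref{eq:rec}. Hence $u(t)=u_{[0,s_*]}$, where $u_I=\int_Ia\,\phi(1)\,ds$.

For $\tau>0$, \eqref{eq:pde} is an affine differential equation in $L^2(0,1)$ whose coefficients are bounded in $s$ and holomorphic in $t$. Its Picard series converges locally uniformly in $t$. This defines the holomorphic extension of $u$, and the identities above remain valid.

\paragraph{Step 2: energy and symmetry.}
Since $\re(1/t)>0$,
\[
\partial_s\|\psi\|^2\le a(1-|\phi(1)|^2)-b|\chi(0)|^2,\qquad
\partial_s\int_0^1\psi=a(1-\phi(1))-b\chi(0).
\]
Put $\mathcal V=\|\psi-\frac12\|^2$ and $J_I=u_I+\frac12[\int_0^1\psi]_I$. Combining the two relations and using $2\re\chi(0)-|\chi(0)|^2\le1$ gives, for every interval $I$,
\begin{equation}\label{eq:energy}
\re J_I\ge\tfrac12\Theta(I)+\tfrac12[\mathcal V]_I .
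\end{equation}
The function $1-\psi_s(1-y)$ solves the differential equation in \eqref{eq:pde} with $a$ and $b$ exchanged. This symmetry preserves $\mathcal V$ and replaces $J_I$ by $J_I-\Theta(I)$.

On the whole interval, $\mathcal V(0)=\frac14$ and $|\int_0^1\psi_{s_*}|\le\frac12+\sqrt{\mathcal V(s_*)}$. Therefore
\begin{equation}\label{eq:end}
\re u(t)\ge\re J_{[0,s_*]}-\tfrac12[\mathcal V]_{[0,s_*]}-1 .
\end{equation}

Let $\varsigma=\tau^{-1}\min\{1,(\tau\theta)^{-2}\}$ and $\mathsf S(I)=\int_I\varsigma$, so that $\mathsf S([0,s_*])=S(1/\tau)$. If $\tau<2$ then $\varsigma\ge\frac18$. In that case \eqref{eq:energy} and \eqref{eq:end} give $\re u\ge H-\frac12\int|\theta|-1\ge H-4S(1/\tau)-1$, as required. From now on $\tau\ge2$, and so $\varsigma\ge\tau^{-3}$.

\paragraph{Step 3: intervals on which $\Theta$ is almost negative.}
Let $\Theta_\pm$ and $|\Theta|$ have densities $\theta_\pm$ and $|\theta|$, and let $\mm$ have density $|\theta|+1/\tau$. Suppose that $I=[s_0,s_1]$ satisfies $\Theta_+(I)\le\frac18$ and $\mathsf S(I)\le1$. We show that, for any initial value $\psi_{s_0}$,
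\begin{equation}\label{eq:down}
\|\psi_{s_1}\|\le K+Ke^{-\mm(I)/4}\|\psi_{s_0}\|,\qquad |u_I|\le K(1+\|\psi_{s_0}\|).
\end{equation}

\emph{The propagator.} Let $\mathcal U(s,v)$ be the solution operator from $v$ to $s$ of the homogeneous equation $\partial_sh=ta(R_+-1)h+tb(R_--1)h$ on $(0,1)$, where $h$ is extended by zero. Write $\|h\|_{(\beta)}=\|e^{\beta y}h\|_{L^2(\R)}$, and let $\frac12\le\beta\le\frac\tau2$. After conjugation by $e^{\beta y}$, the operator $t(R_\pm-1)$ is the Fourier multiplier $t^2/z-t$, where $z$ runs over the line $\re z=\tau\mp\beta$. On this line, $1/z$ lies on the circle whose center and radius both equal $1/(2(\tau\mp\beta))$. Hence
\[
\re\Big(\frac{t^2}z-t\Big)\le\frac{\re(t^2)+|t|^2}{2(\tau\mp\beta)}-\tau=\frac{\tau^2}{\tau\mp\beta}-\tau\le\pm\beta+\frac{2\beta^2}\tau .
\]
The bound does not involve $\im t$, which is the reason for using exponential weights. By Plancherel's theorem and Gr\"onwall's inequality,
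\[
\|\mathcal U(s,v)\|_{(\beta)}\le\exp\big(\beta\Theta[v,s]+2\beta^2(s-v)/\tau\big).
\]
For $x\ge1$ we have $1/\tau\le x^2\varsigma+|\theta|/x$, as one sees by considering $\tau|\theta|\ge x$ and $\tau|\theta|<x$ separately. We use this with $x=4\beta$ and with $x=1$, together with $\Theta[v,s]\le\frac14-|\Theta|[v,s]$. For $[v,s]\subseteq I$ we get
\begin{equation}\label{eq:prop}
\|\mathcal U(s,v)\|_{(\beta)}\le\exp\Big(\frac\beta4-\frac\beta2|\Theta|[v,s]+32\beta^4\,\mathsf S[v,s]\Big),\qquad
|\Theta|[v,s]\ge\frac{\mm[v,s]-1}2 .
\end{equation}
In particular, $\beta=1$ gives $\|\mathcal U(s,v)\|\le Ke^{-\mm[v,s]/4}$.

\emph{The source.} Fix a smooth $\ell$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac18,\infty)$. Then $h_s=\psi_s-\ell$ vanishes outside $(0,1)$, and
\begin{equation}\label{eq:duhamel}
h_s=\mathcal U(s,s_0)h_{s_0}+\int_{s_0}^s\mathcal U(s,v)\varphi_v\,dv,\qquad
\varphi=\Big(-\theta\ell'+\frac{aR_+\ell''+bR_-\ell''}t\Big)\mathbf 1_{(0,1)} .
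\end{equation}
By Young's inequality, $R_+/t$ and $R_-/t$ have norm at most $2/\tau$ for both $\|\cdot\|_{(\beta)}$ and $\|\cdot\|_{(-\beta)}$. So $\|\varphi_v\|_{(\beta)}\le Ke^{\beta/8}(|\theta(v)|+1/\tau)$. With $\beta=1$, \eqref{eq:duhamel} yields the first bound in \eqref{eq:down}.

\emph{The flux.} Fix a smooth $g$ equal to $0$ on $(-\infty,\frac78]$ and to $1$ on $[1,\infty)$. Integrating \eqref{eq:pde} against $g$ gives
\[
a\phi(1)=-\partial_s\int_0^1g\psi+\int g'(aR_+\ell-bR_-\ell)+\int\tilde\varphi_sh_s,
\]
where
\[
\tilde\varphi=aR_-g'-bR_+g'=\theta g'+\frac{aR_-g''+bR_+g''}t,\qquad
\|\tilde\varphi_s\|_{(-\beta)}\le Ke^{-7\beta/8}(|\theta(s)|+1/\tau).
\]
Integrate over $s\in I$. The first term contributes at most $K(1+\|\psi_{s_0}\|)$. On the support of $g'$ we have $R_-\ell=0$ and $|R_+\ell|=|R_+\ell'/t|\le Ke^{-3\tau/4}\le K\varsigma$, so the second term contributes at most $K$. In the third term substitute \eqref{eq:duhamel}. The part coming from $h_{s_0}$ is at most
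\[
K\|h_{s_0}\|\int_Ie^{-\mm[s_0,s]/4}\,d\mm(s)\le K\|h_{s_0}\| .
\]
For the remaining part, at each $v<s$ use \eqref{eq:prop} with
\[
\beta=(\mathsf S[v,s]+16\tau^{-4})^{-1/4}\in[\tfrac12,\tfrac\tau2].
\]
Then $\beta^4\mathsf S[v,s]\le1$, and $e^{-7\beta/8}e^{\beta/4}e^{\beta/8}=e^{-\beta/2}\le K\beta^{-4}$. So this part is at most
\[
K\iint_{s_0\le v<s\le s_1}(\mathsf S[v,s]+\tau^{-4})\,e^{-\mm[v,s]/8}\,d\mm(v)\,d\mm(s)
\le K\big(64\,\mathsf S(I)+8\tau^{-4}\mm(I)\big),
\]
by Fubini's theorem. Since $\tau^{-4}(|\theta|+1/\tau)\le\varsigma$, the right side is bounded by a universal constant. This proves \eqref{eq:down}.

\paragraph{Step 4: summation.}
We claim that if $\min\{\Theta_+(I),\Theta_-(I)\}\le\frac18$ and $\mathsf S(I)\le1$, then
\begin{equation}\label{eq:piece}
\re J_I\ge\Theta_+(I)+\tfrac12[\mathcal V]_I-K .
\end{equation}
By the symmetry of Step 2 we may assume $\Theta_+(I)\le\frac18$. Let $K_1$ be a large universal constant. If $\mm(I)\le K_1$, then $|\Theta|(I)\le K_1$ and \eqref{eq:piece} follows from \eqref{eq:energy}. Otherwise the factor multiplying $\|\psi_{s_0}\|$ in the first bound of \eqref{eq:down} is at most $\frac12$. Then $\mathcal V(s_1)\le K+\frac12\mathcal V(s_0)$, so $\frac12[\mathcal V]_I\le K-\frac14\mathcal V(s_0)$. By \eqref{eq:down} also $|J_I|\le K(1+\sqrt{\mathcal V(s_0)})\le K'+\frac14\mathcal V(s_0)$. These two estimates give \eqref{eq:piece}.

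Partition $[0,s_*]$ from left to right, closing an interval $I$ as soon as $\mathsf S(I)=1$ or $\min\{\Theta_+(I),\Theta_-(I)\}=\frac18$. At most $S(1/\tau)$ intervals close for the first reason. Suppose $j$ close for the second. For any finite union of intervals $A$, each of these $j$ either has an endpoint of $A$ in its interior or contributes at least $\frac18$ to $H-\Theta(A)=|\Theta|(A\triangle A_w)$. Thus
\[
H-\Theta(A)+|A|\ge\tfrac18(j-2|A|)+|A|\ge j/8,
\]
and so $j\le8\cE$. The partition therefore has at most $1+8\cE+S(1/\tau)$ intervals. Summing \eqref{eq:piece} over them and applying \eqref{eq:end} proves the lemma. \qed

\section{Proof of Lemma \ref{lem:extra}}\label{app:extra}

We may take $t_*=1$. Let $|t|\le2$ and $\tau=\re t>0$. On the half-plane $\re z>\tau/4$, the function $g+(4/\tau)^3$ has nonnegative real part, and it is real at $1$. By the Schwarz--Pick lemma, its modulus at $t$ is at most $(1+\varrho)/(1-\varrho)\le4/(1-\varrho^2)$ times its value at $1$, where
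\[
\varrho=\frac{|t-1|}{|t+1-\tau/2|},\qquad1-\varrho^2=\frac{3\tau(1-\tau/4)}{|t+1-\tau/2|^2}\ge\frac\tau6 .
\]
So $|g(t)|\le K\tau^{-4}$. For $\re\zeta\ge0$, the point $t=2/(1+\zeta)$ has $|t|\le2$ and $\tau\ge2/|1+\zeta|^2$. Hence $\tilde g(\zeta)=g(2/(1+\zeta))$ satisfies $|\tilde g(\zeta)|\le K|1+\zeta|^8$.

Apply the residue theorem on the right half-plane to
\[
\frac{\tilde g(\zeta)}{(1+\zeta)^9(\zeta-1)\cB(\zeta)} .
\]
This function is $O(|\zeta|^{-2})$ at infinity. On the imaginary axis $|\cB|=1$, so the integral along that axis is at most $K$ in modulus. The poles are at $1$ and at $j=2L,\dots,ML$. Therefore
\[
\Big|\tilde g(1)-\sum_j\lambda_j^0\tilde g(j)\Big|\le K|\cB(1)|,\qquad
\lambda_j^0=-\frac{2^9\,\cB(1)}{(1+j)^9(j-1)\cB'(j)} .
\]
The product at $1$ telescopes: $|\cB(1)|=\frac{(2L-1)2L}{ML(ML+1)}\le4/M^2$. Taking $g\equiv1$ shows that $|\sum_j\lambda_j^0-1|\le K/M^2$. For large $M$, the weights $\lambda_j=\lambda_j^0/\sum_i\lambda_i^0$ are thus well defined, and the first claim follows because $|\tilde g(1)|\le1$.

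For the second claim, put $q=(M-2)L$. Then
\[
\frac1{|\cB'(j)|}\le\frac{2j\,(2ML)^q}{(j-2L)!\,(ML-j)!}\le2j\,\frac{(4ML)^q}{q!}\le2j\,e^{4ML}.
\]
Summing over $j$ gives $\|\lambda\|_1\le Ke^{4ML}$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Here $C$ and $\kappa$ denote positive constants that depend only on $f$ and $p$, and $\gamma$ is sufficiently small.

\begin{lemma}\label{lem:priors}
There are symmetric distributions $\mathsf P_0,\mathsf P_1$ on $\mathbb Z$ whose moments are all finite and equal, with $\E_0Y_+<\E_1Y_+$, and with the following property. If $G$ is entire and $|G(y)|\le e^{\vartheta(\im y)^2}$, then $|\E_0G(Y)-\E_1G(Y)|\le Ce^{-1/(4\vartheta)}$.
\end{lemma}

\begin{proof}
Fix a smooth, even, nonzero $g\ge0$ supported in $(-1,1)$, and let $\Omega(y)=(\int g(\xi)e^{i\xi y}d\xi)^2$. This function is entire, even and nonnegative on $\R$, and $|\Omega(y)|\le C_j(1+|y|)^{-j}e^{2|\im y|}$ for every $j$. If $G$ is entire and grows at most polynomially in horizontal strips, then for $R\ge1$,
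\[
\sum_{j\in\mathbb Z}(-1)^j\Omega(j)G(j)=\frac1{2i}\Big(\int_{\im y=-R}-\int_{\im y=R}\Big)\frac{\Omega(y)G(y)}{\sin\pi y}\,dy .
\]
On these lines $|\sin\pi y|\ge e^{\pi R}/4$. For a polynomial $G$, letting $R\to\infty$ shows that the sum vanishes. So $\Omega$ restricted to the even integers and $\Omega$ restricted to the odd integers have the same mass and moments. Normalize them to obtain $\mathsf P_0$ and $\mathsf P_1$.

For $G$ as in the lemma, the sum is at most $Ce^{-R+\vartheta R^2}$. Take $R=1/(2\vartheta)$; if this is below $1$, the claimed bound is trivial. Finally, Abel summation gives
\[
\sum_j(-1)^j|j|\,\Omega(j)=-\int\frac{(g*g)(\xi)}{2\cos^2(\xi/2)}\,d\xi<0 .
\]
By symmetry, this means $\E_0Y_+<\E_1Y_+$.
\end{proof}

\paragraph{The term $\gamma^{-2}$.}
Take a pair with trade-off function $f$ and a level $w\in(w_-,w_+)$, and report only whether $\eta>w$. The resulting binary pair satisfies the claim and has $H(w)=H_f(w)$. Both error probabilities $P(\eta>w)$ and $Q(\eta\le w)$ are below $1$. At least one is positive, because regularity implies $\nu_f((0,1))>0$. Decrease that one by $2\gamma/\min(w,1-w)$. This raises $H(w)$ by at least $2\gamma$, at a Kullback--Leibler cost of at most $C\gamma^2$ per draw. Binary pairs lie in $\cM(0,1)$, so Pinsker's inequality gives $n^*\ge\kappa\gamma^{-2}$.

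Since $\sigma\ge\gamma/2$, this proves the theorem when $k$ is bounded. We now assume that $k$ is large.

\paragraph{A pair with three outcomes.}
By regularity and \eqref{eq:second}, some $w'\in\mathcal J$ has
\[
c_f\gamma/\sigma\le\mu:=\nu_f([w'-\sigma,w'+\sigma])\le\omega_f(2\sigma)/\sigma\le4\gamma/\sigma .
\]
Let $w$ be the barycenter of $\nu_f$ on this window. Describe an outcome with probabilities $(P_o,Q_o)$ by the vector $(P_o+Q_o,\ (1-w)Q_o-wP_o)$. Its value of $\eta-w$ is the second coordinate divided by the first.

Take a pair with trade-off function $f$, and report whether $\eta$ is below, inside or above the window. The result satisfies the claim, and its outcomes are
\[
v_-=(m_-,-h_-),\qquad v_0=(\mu,0),\qquad v_+=(m_+,h_+),
\]
with $m_\pm\le2$ and $h_+\ge H_f(w)-2\sigma\mu$. Because $\mathcal J\subset(w_-,w_+)$ is compact, $h_\pm\ge h$ for a constant $h>0$, and $w$ is bounded away from $0$ and $1$.

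\paragraph{The random pairs.}
Let $d=\lfloor\kappa_1k\rfloor$ and $\epsilon=C_1\sigma$. We will choose $C_1$ large and then $\kappa_1$ small. Write $e_b=\E_bY_+=\E_bY_-$ for $b\in\{0,1\}$, and set
\[
z(y)=\frac\mu{2d}\Big(1+\frac{\epsilon^2y^2}{h^2},\ \epsilon y\Big),\qquad
\beta_\pm=\frac{\mu\epsilon(e_0+e_1)}{4h_\pm}=O(\gamma).
\]
Since $|\epsilon y|\le\frac h2(1+\epsilon^2y^2/h^2)$, we can write, with $\pm$ the sign of $y$,
\begin{equation}\label{eq:cone}
z(y)=\beta_0(y)\,v_0+\frac{\mu\epsilon|y|}{2dh_\pm}\,v_\pm,\qquad0\le\beta_0(y)\le\frac{1+\epsilon^2y^2/h^2}{2d}.
\end{equation}
In particular, the two probabilities of $z(y)$ are nonnegative quadratics in $y$.

Under hypothesis $b$, draw $Y_1,\dots,Y_d$ independently from $\mathsf P_b$. Place the following outcomes at consecutive integers:
\[
(1-\beta_-)v_-,\quad z(Y_1),\ \dots,\ z(Y_d),\quad
z_*=v_0+\beta_+v_++\beta_-v_--\sum_iz(Y_i),\quad(1-\beta_+)v_+ .
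\]
Let $\mathcal G_b$ be the event that the averages of $(Y_i)_+$ and of $(Y_i)_-$ are within $(e_1-e_0)/4$ of $e_b$, and the average of $Y_i^2+|Y_i|^p$ is at most $C$. For large $d$ it has probability at least $0.99$. On $\mathcal G_b$ we have $z_*=(\mu/2,0)+O(\mu\epsilon)$, so both probabilities of $z_*$ are at least $\kappa\mu$. The outcomes sum to $v_-+v_0+v_+$, and hence define a pair of distributions. This pair has three properties.

\emph{On $\mathcal G_0$ it satisfies the claim.} By \eqref{eq:cone} and the choice of $\beta_\pm$, the vector $z_*$ is a nonnegative combination of $v_-,v_0,v_+$. So is every other outcome, and the coefficients of each of the three vectors sum to one over the outcomes. The pair is thus a randomized post-processing of the three-outcome pair.

\emph{On $\mathcal G_1$ it violates $f_\gamma$.} For $C_1$ large,
\[
H(w)\ge(1-\beta_+)h_++\frac{\mu\epsilon}{2d}\sum_i(Y_i)_+\ge H_f(w)+\mu\sigma\Big(\frac{C_1(e_1-e_0)}8-2\Big)>H_f(w)+\gamma .
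\]

\emph{On either event it lies in $\cM(p,V)$.} Outcome $z(Y_i)$ has $|\eta-w|\le\epsilon|Y_i|$. In the definition of $N(r)$, use $A=\{\eta>x+r\}$ at levels $x\ge w$, and $A=\{\eta\ge x-r\}$ at levels $x<w$. For $r\le1$ and $\kappa_1$ small, this gives
\[
N(r)\le3+\#\{i:\epsilon|Y_i|>r\}\le3+Cd\epsilon^pr^{-p}\le Vr^{-p}.
\]
When $p=1$, the total variation of $\eta$ is also at most $3+2\epsilon\sum_i|Y_i|\le V$. So the lower bound holds for the bounded-variation model as well.

\paragraph{Indistinguishability.}
Suppose an auditor with $n$ draws has both errors at most $1/8$ on these pairs. Give it the first $n$ of $\Poi(100n)$ draws from each distribution. This yields a test based on independent Poisson counts of the outcomes, with errors at most $1/8+0.03$. Put $\vartheta=n\mu\epsilon^2/d$.

Replace the two counts of $z_*$ by independent Poisson counts for the vector $\E z_*$, which is the same under both hypotheses and has both probabilities at least $\kappa\mu$. We have $\E|z_*-\E z_*|\le C\mu\epsilon/\sqrt d$, and Pinsker's inequality gives $d_{TV}(\Poi(x'),\Poi(x))\le|x'-x|/\sqrt x$. Allowing also for the complement of $\mathcal G_b$, each average error in the modified experiment is at most $1/8+0.04+C\sqrt\vartheta$.

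In the modified experiment, different outcomes have independent counts, and only the counts of the $z(Y_i)$ depend on $b$. Let $G(y)$ be the probability that the two counts of $z(y)$ fall in a given set. Each of the two intensities has the form $q(y)=q_2(y-y_0)^2+q_0$, with $y_0$ real, $q_0\ge0$ and $0\le q_2\le C\vartheta$. For complex $y$,
\[
\sum_{j\ge0}\Big|\frac{e^{-q(y)}q(y)^j}{j!}\Big|=e^{|q(y)|-\re q(y)}\le e^{2q_2(\im y)^2}.
\]
So $G$ is entire and Lemma \ref{lem:priors} applies with $C\vartheta$ in place of $\vartheta$. The two hypotheses are therefore within total variation distance $Cde^{-1/(C\vartheta)}$. If $\vartheta\le\kappa/\log(ed)$ with $\kappa$ small, this contradicts the error bounds above. Hence
\[
n\ge\frac{\kappa d}{\mu\epsilon^2\log(ed)}\ge\frac{\kappa'k}{\gamma\sigma\log(ek)} .
\]
Together with the bound $\kappa\gamma^{-2}$, this proves the theorem. \qed

\section{Proof of Lemma \ref{lem:basic}, Theorem \ref{thm:main} and Corollary \ref{cor:gdp}}\label{app:rest}

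\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The first claim is immediate from \eqref{eq:dual}. Write $T=T(P,Q)$. For $w\in[0,1)$, the inequality $T(x)<f(x+\gamma)-\gamma$ is equivalent to
\[
(1-w)(1-T(x))-wx>(1-w)(1-f(x+\gamma))-w(x+\gamma)+\gamma .
\]
Suppose $T(x)<f_\gamma(x)$. Then $x+\gamma\in(0,1)$, and we can choose $w$ so that $-w/(1-w)$ is a subgradient of $f$ at $x+\gamma$. The right side then equals $H_f(w)+\gamma$, and the left side is at most $H(w)$. Conversely, suppose $H(w)>H_f(w)+\gamma$. Then $w\in(0,1)$, and the display holds at any $x$ that attains $H(w)$ in \eqref{eq:dual}.

(b) By \eqref{eq:second}, $\omega_f$ is convex, vanishes at $0$, and satisfies $0<\omega_f(r)\le2r$ for $r>0$. So it is an increasing bijection of $[0,\infty)$ with $\omega_f(r/C)\le\omega_f(r)/C$. The function $\Delta_rH_f$ has integral $2r^2$ and is supported in $[-r,1+r]$, so $\omega_f(r)\ge r^2$ for $r\le1/2$. Finally, $\Delta_{2r}H_f(w)=\Delta_rH_f(w-r)+2\Delta_rH_f(w)+\Delta_rH_f(w+r)$. All the claims follow.
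\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Theorem \ref{thm:lower}. For the upper bound, let $\sigma'=\sigma_f(\gamma/20)\in[\sigma/20,\sigma]$ and $k'=\lceil V\sigma'^{-p}\rceil$. Then $\cM(p,V)\subseteq\mathcal P(k',\sigma',0)$. Apply Theorems \ref{thm:I} and \ref{thm:II} with tolerance $\gamma/20$, integer $k'$ and $\alpha=1/8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gdp}]
Here $\sigma_f(\gamma)\asymp\sqrt\gamma$. Part (a) follows from Remark \ref{rem:models} and the preceding argument, with $p=1$ and general $\alpha$.

For (b) we use \cite[Theorem 12]{DKS}: every log-concave density on $\R$ is within total variation distance $\epsilon$ of a piecewise linear density with $O(\epsilon^{-1/2})$ pieces. Let $g_P,g_Q$ be the two densities, and choose such approximations $\tilde g_P,\tilde g_Q$ with $L^1$ errors at most $\gamma/20$. The set $A=\{(1-w)\tilde g_Q>w\tilde g_P\}$ is a union of $k=O(\gamma^{-1/2})$ intervals. On $A\triangle\{\eta>w\}$,
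\[
|(1-w)g_Q-wg_P|\le(1-w)|g_Q-\tilde g_Q|+w|g_P-\tilde g_P| .
\]
So the pair lies in $\mathcal P(k,0,\gamma/20)$. With this $k$ and tolerance $\gamma/20$, the right side of \eqref{eq:n} is $O_f(\gamma^{-2}\log(1/\alpha))$.
\end{proof}

\end{document}
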